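# Portfolio Optimization with Transaction Costs in $O(n\log n)$ Subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization of a concave utility of $n$ asset holdings, net of convex separable transaction costs, over a bounded polyhedron. Best and Hlouskova (2005) solve this problem by a sequence of $n$-dimensional subproblems in which each asset is only bought, only sold, or held at its target. They prove finite termination under a nondegeneracy assumption, and their argument bounds the number of subproblems by $3^n$. We add a fourth option: an asset may trade in both directions, with the kink in its cost replaced by a linear price. We give a deterministic algorithm that solves at most $60n\ln(11n)$ such subproblems, whatever the data and however degenerate the problem. It returns an exact optimum if the subproblems are solved exactly, and an $O(n^3\varepsilon)$-optimal portfolio if they are solved to accuracy $\varepsilon$. For deterministic exact methods that learn about the utility only through the subproblems, we prove that $n$ subproblems are necessary, and that $\Omega(n^2/\log n)$ are necessary without the fourth option.

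*Key words:* convex programming; portfolio optimization; transaction costs; degeneracy; oracle complexity

## 1. Introduction

An investor who rebalances a portfolio usually pays both to buy and to sell. The cost of each holding then has a kink at its current, or target, value. If we knew on which side of its target each optimal holding lies, a single smooth problem would give the optimal portfolio. This paper asks how many smooth problems are needed when we do not know.

Let $-f(x)$ be the expected utility of the holdings $x\in\mathbb R^n$, let $\hat x$ be the target, and let

$$S=\{x\in\mathbb R^n \mid Ax\le b,\ d\le x\le e\}.$$

With purchases $x^+$, sales $x^-$, and cost functions $p_i$ and $q_i$, the problem is

$$\begin{aligned}\text{minimize:}\quad & f(x)+\sum_{i=1}^n p_i(x_i^+)+\sum_{i=1}^n q_i(x_i^-)\\ \text{subject to:}\quad & x-x^++x^-=\hat x,\quad x\in S,\quad x^+\ge0,\quad x^-\ge 0.\end{aligned}\tag{1.1}$$

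Best and Hlouskova (2005) replace this $3n$-dimensional problem by a sequence of $n$-dimensional ones. Each subproblem confines every asset to $x_i\ge\hat x_i$, to $x_i\le\hat x_i$, or to $x_i=\hat x_i$. Their Theorem 3.1 states that the method is finite if all iterates are nondegenerate. Its proof shows that none of the $3^n$ subproblems recurs, and it needs exact subproblem solutions and multipliers.

Best and Hlouskova (2007, 2008) carry the approach over to variable costs and to quadratic programs. Zhou (2006) proposes a way to resolve degeneracy in the original method, and Best and Zhang (2011) treat degeneracy for kinked utilities. Potaptchik et al. (2008) smooth the kinks and then cross over to an active set method.

The quantitative results we know for related problems either depend on the data or are superpolynomial. The active set identification bound of Nutini et al. (2019) depends on strong convexity and on a margin of strict complementarity. Exact cutting plane methods depend on integrality or on a condition number (Jiang 2021, Dadush et al. 2026). In the combinatorial model of acyclic unique sink orientations, randomized methods need $e^{O(\sqrt n)}$ queries (Gärtner 2002, Hansen and Zwick 2026), and no polynomial bound is possible (Baligács et al. 2026). We know of no earlier bound for (1.1), with general convex $f$, that is polynomial in $n$ alone.

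We obtain such a bound by allowing one more kind of asset in a subproblem. A *priced* asset may move to either side of its target, and its kink is replaced by a linear term. The subproblem still has $n$ variables and no constraints other than $Ax\le b$ and bounds. For a mean-variance utility with linear costs, it is still a quadratic program with the same Hessian. Our main result, Theorem 3.1, shows that $60n\ln(11n)$ subproblems suffice. It assumes neither nondegeneracy nor strong convexity, uses no multipliers, and tolerates inexact solutions. Theorem 4.1 shows that, among deterministic exact methods with black-box access to $f$, this count is optimal up to a factor $O(\log n)$ and cannot be reached with the three original options.

Several of our tools are known. We localize a dual solution by the method of inscribed ellipsoids (Tarasov et al. 1988), using shallow cuts (Grötschel et al. 1988). Deducing primal information from a region that contains a dual solution is the idea of safe screening (El Ghaoui et al. 2012). Cutting only in directions in which a body is wide appears in Lobel et al. (2018), and selecting coordinates by a locally maximal determinant appears in Gu and Eisenstat (1996). The new ingredient is Theorem 2.1. It shows that holding assets at their targets removes the narrow directions of the dual region *without error*. The dual region therefore never has to be resolved below a scale of order $n^{-3}$, even when an exact optimum is required.

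We write $\|\cdot\|$ for the Euclidean norm, $y_B$ for the subvector of $y$ indexed by $B$, and $Q_{BB}$ for the corresponding principal submatrix of $Q$. Section 2 introduces the subproblems and relates them to (1.1). Section 3 states and analyzes the algorithm, §4 proves the lower bounds, and §5 concludes.

## 2. Reduction to Subproblems Without Kinks

The main result of this section, Theorem 2.1, gives a condition under which a subproblem is feasible and yields either an optimal portfolio or a cut in the dual space.

**Assumption 2.1.**

(i) *$S$ is nonempty, and $f$ is convex and continuous on $S$.*

(ii) *Each $p_i$ and $q_i$ is convex, nondecreasing, and differentiable on $[0,\infty)$.*

By monotonicity, the best choice of $x^+$ and $x^-$ for a given $x$ consists of the positive and negative parts of $x-\hat x$. The cost of holding $s$ units of asset $i$ is then

$$\varphi_i(s)=p_i(\max\{s-\hat x_i,0\})+q_i(\max\{\hat x_i-s,0\}).$$

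Put

$$w_i=\tfrac12\big(p_i'(0)+q_i'(0)\big),\qquad h_i(s)=\varphi_i(s)-w_i|s-\hat x_i|.$$

The function $h_i$ is convex on each side of $\hat x_i$, and both of its one-sided derivatives there equal $(p_i'(0)-q_i'(0))/2$. Hence $h_i$ is convex and continuously differentiable. It is affine if $p_i$ and $q_i$ are linear.

Let $F(x)=f(x)+\sum_i h_i(x_i)$, and list the functions $w_i(x_i-\hat x_i)$ with $w_i>0$ as $z_1(x),\dots,z_k(x)$. Then (1.1) is equivalent to the model problem

$$G^*=\min_{x\in S}G(x),\qquad G(x)=F(x)+\sum_{j=1}^k|z_j(x)|.\tag{2.1}$$

Here $k\le n$. If $k=0$, there are no kinks to remove, so we assume $k\ge1$. From now on we use only that $S$ is nonempty, compact, and convex, that $F$ is convex and continuous on $S$, and that each $z_j$ is affine.

**Definition 2.1.** Partition $\{1,\dots,k\}$ into *priced* indices $B$, *held* indices $H$, and *directed* indices $D$. Given prices $c_j$ for $j\in B$ and signs $\sigma_j\in\{-1,1\}$ for $j\in D$, the subproblem $\mathrm{SUB}(B,H,D)$ is

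$$\begin{aligned}\text{minimize:}\quad & F(x)+\sum_{j\in B}c_jz_j(x)+\sum_{j\in D}\sigma_jz_j(x)\\ \text{subject to:}\quad & x\in S,\quad z_j(x)=0\ \ (j\in H),\quad \sigma_jz_j(x)\ge0\ \ (j\in D).\end{aligned}$$

An *$\varepsilon$-solution* is a feasible point whose objective value is within $\varepsilon$ of the minimum.

**Remark 2.1.** The conditions on $H$ and $D$ only change the bounds $d$ and $e$. Held and directed assets pay their true costs, as in Best and Hlouskova (2005). The objective is $f$ plus a separable, continuously differentiable convex function, and this function is affine when the costs are linear.

Let $C=[-1,1]^k$, and define the finite concave function

$$\psi(y)=\min_{x\in S}\{F(x)+y^\top z(x)\},\qquad y\in\mathbb R^k.$$

**Lemma 2.1.**

(a) *There is a $y^*\in C$ with $\psi(y^*)=\max_{y\in C}\psi(y)=G^*$.*

(b) *The optimal value of $\mathrm{SUB}(B,H,D)$, taken to be $+\infty$ if it is infeasible, equals the supremum of $\psi$ over*

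$$Y=\{y\in\mathbb R^k\mid y_B=c_B,\ \sigma_jy_j\le1\ (j\in D)\}.$$

*Proof.* The function $F(x)+y^\top z(x)$ is continuous, convex in $x$, and affine in $y$, and $S$ is compact and convex. By the minimax theorem (Sion 1958), the minimum over $S$ and the supremum over any nonempty convex set of vectors $y$ may be interchanged. The supremum over $C$ is $G(x)$. The supremum over $Y$ is the objective of the subproblem if $x$ is feasible for it, and is $+\infty$ otherwise. The maximum in (a) is attained because $\psi$ is continuous. □

We use three constants, which depend only on $k$:

$$\theta=\frac1{4k},\qquad \delta=\frac1{32k^2},\qquad \rho=\frac1{1024k^3}.\tag{2.2}$$

The next definition and lemma provide the rule for choosing the priced indices.

**Definition 2.2.** Let $Q$ be a positive definite $k\times k$ matrix, and let $U\subseteq\{1,\dots,k\}$. Put $\Phi(B)=\delta^{-2|B|}\det Q_{BB}$, with $\Phi(\emptyset)=1$. A set $B\subseteq U$ is *balanced* if neither adding one element of $U$ to $B$ nor deleting one element from $B$ multiplies $\Phi$ by more than 4.

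**Lemma 2.2.** *Let $B\subseteq U$ be balanced.*

(a) *For each $j\in U\setminus B$ there is a vector $a$, supported on $B\cup\{j\}$, with $a_j=1$ and $\sqrt{a^\top Qa}\le2\delta$.*

(b) *Every $g$ supported on $B$ satisfies $\sqrt{g^\top Qg}\ge\frac\delta2\|g\|_\infty$.*

*Moreover, if all $Q_{jj}\le4$, a balanced set can be reached from $\emptyset$ by at most $k\log_2(2/\delta)$ additions and deletions.*

*Proof.* For $j\notin J$, the Schur complement formula gives

$$\min\{a^\top Qa\mid a_j=1,\ a\text{ supported on }J\cup\{j\}\}=\delta^2\,\frac{\Phi(J\cup\{j\})}{\Phi(J)}.$$

For (a), take $J=B$. For (b) with $g\ne0$, choose $j$ with $|g_j|=\|g\|_\infty$, and take $J=B\setminus\{j\}$ and $a=g/g_j$. For the last claim, repeatedly make a move that multiplies $\Phi$ by more than 4. Hadamard's inequality gives $\Phi\le(4/\delta^2)^k$, which bounds the number of moves. □

We next describe the information that the algorithm maintains about $\psi$.

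**Definition 2.3.** Let $K\subseteq\mathbb R^k$ be a polyhedron, and let $D$ be a set of indices with signs $\sigma_j$. Put

$$\Lambda(D)=\{y\in\mathbb R^k\mid\psi(y)\ge G^*,\ \sigma_jy_j\le1\ (j\in D)\},\qquad P=K\cap(1+\rho)C.$$

The pair $(K,D)$ is *valid* if

(i) $\Lambda(D)+\rho C\subseteq K$, and

(ii) $\sigma_jy_j\ge-\frac12$ for all $y\in P$ and $j\in D$.

Condition (i) also concerns points of $\Lambda(D)$ that lie outside $C$, and the next proof depends on this. Since $y^*\in\Lambda(D)\cap C$, every valid pair satisfies

$$y^*+\rho C\subseteq P.\tag{2.3}$$

**Theorem 2.1.** *Let $(K,D)$ be valid, let $c\in P$, and let $B$ and $H$ partition the indices outside $D$. Suppose that*

$$y\in P\ \text{ and }\ y_B=c_B\quad\Longrightarrow\quad|y_j|\le1\ \text{ for all }j\in B\cup H.\tag{2.4}$$

(a) *$\mathrm{SUB}(B,H,D)$, with prices $c_B$, is feasible and has optimal value at most $G^*$.*

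(b) *Let $x$ be an $\varepsilon$-solution of it, and let $\zeta=\max_{j\in B}|z_j(x)|$, with $\zeta=0$ if $B=\emptyset$. Then*

$$G(x)\le G^*+\varepsilon+2k\zeta,\tag{2.5}$$

$$z_B(x)^\top(y_B-c_B)\ge-\varepsilon\quad\text{for all }y\in\Lambda(D).\tag{2.6}$$

*Proof.* (a) Suppose the claim fails. By Lemma 2.1(b), there is a $y\in Y$ with $\psi(y)>G^*$. Then $y\in\Lambda(D)\subseteq K$, so the segment from $c$ to $y$ lies in $K$. Let $\bar y$ be the last point of this segment that belongs to $(1+\rho)C$. Then $\bar y\in P$ and $\bar y_B=c_B$. By (2.4) and Definition 2.3(ii),

$$|\bar y_j|\le1\quad(j\in B\cup H),\qquad\sigma_j\bar y_j\ge-\tfrac12\quad(j\in D).$$

Thus the only inequalities of $(1+\rho)C$ that can be tight at $\bar y$ are $\sigma_jy_j\le1+\rho$ for $j\in D$. These hold at both ends of the segment, and hence along all of it. The segment therefore cannot leave $(1+\rho)C$ at $\bar y$, so $\bar y=y$. The displayed inequalities, together with $y\in Y$, now give $y\in C$. This contradicts Lemma 2.1(a).

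(b) Write $z=z(x)$. By (a),

$$F(x)+c_B^\top z_B+\sum_{j\in D}\sigma_jz_j\le G^*+\varepsilon.\tag{2.7}$$

The value $G(x)$ exceeds the left side by $\sum_{j\in B}(|z_j|-c_jz_j)$. Taking $y=c$ in (2.4) shows that $|c_j|\le1$ for $j\in B$, and (2.5) follows.

Now let $y\in\Lambda(D)$. For $j\in D$ we have $y_jz_j=(\sigma_jy_j)(\sigma_jz_j)\le\sigma_jz_j$, and for $j\in H$ we have $z_j=0$. Hence

$$G^*\le\psi(y)\le F(x)+y^\top z\le F(x)+y_B^\top z_B+\sum_{j\in D}\sigma_jz_j.$$

Comparing this with (2.7) gives (2.6). □

## 3. A Solution Algorithm

For a positive definite matrix $Q$, let

$$E(c,Q)=\{y\mid(y-c)^\top Q^{-1}(y-c)\le1\}.$$

For a compact convex set $P$ with nonempty interior, let $V(P)$ be the largest value of $\sqrt{\det Q}$ over all ellipsoids $E(c,Q)\subseteq P$. We call $E(c,Q)\subseteq P$ *nearly maximal* if $\sqrt{\det Q}\ge0.99\,V(P)$.

Each iteration inscribes a nearly maximal ellipsoid in $P$ and uses its shape to classify the indices. An index whose dual coordinate is confined to a short interval is directed, and it remains so. Of the others, a balanced set is priced at the center of the ellipsoid, and the rest are held. Lemma 2.2(a) will show that the held coordinates are almost determined by the priced ones, which gives (2.4). Lemma 2.2(b) will show that the resulting cut is in a direction in which $P$ is wide.

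**Algorithm**

*Model problem:* (2.1), with a subproblem tolerance $\varepsilon\ge0$ and the constants (2.2).

**Initialization.** Set $K=\mathbb R^k$ and $D=\emptyset$.

**Step 1: Construction of the subproblem.** Compute a nearly maximal ellipsoid $E(c,Q)$ in $P=K\cap(1+\rho)C$. Add to $D$ every $j\notin D$ with $Q_{jj}\le\theta^2$, setting $\sigma_j=1$ if $c_j\ge0$ and $\sigma_j=-1$ otherwise. Let $U$ be the set of indices still outside $D$. Find a balanced set $B\subseteq U$, and put $H=U\setminus B$.

**Step 2: Solution of the subproblem.** Compute an $\varepsilon$-solution $x$ of $\mathrm{SUB}(B,H,D)$ with prices $c_B$.

**Step 3: Stopping test and cut.** Let $\zeta=\max_{j\in B}|z_j(x)|$, with $\zeta=0$ if $B=\emptyset$. If $k\rho\zeta\le\varepsilon$, stop and return $x$. Otherwise, put $g_B=z_B(x)/\zeta$ and $g_j=0$ for $j\notin B$, add the inequality

$$g^\top(y-c)\ge-2k\rho\tag{3.1}$$

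to $K$, and go to Step 1.

**Example 3.1.** Take one asset, $S=[-3,3]$, and $G(x)=\frac12(x-1-\eta)^2+|x|$ with $0\le\eta\le1$. The optimum is $x=\eta$. Let $\varepsilon=0$, and use $P$ itself as the ellipsoid. The first three subproblems price the asset at approximately $0$, $\frac12$, and $\frac34$, and each returns a purchase. The interval $P$ is then approximately $[\frac34,1]$, so the asset is directed with $\sigma_1=1$. The fourth subproblem returns $x=\eta$ exactly. The count does not grow as $\eta$ tends to zero, where strict complementarity fails.

**Theorem 3.1.** *Let $S$ be nonempty, compact, and convex, let $F$ be convex and continuous on $S$, and let $z_1,\dots,z_k$ be affine. For every $\varepsilon\ge0$, the algorithm applied to (2.1) forms only feasible subproblems and stops after solving at most*

$$60k\ln(11k)$$

*of them. It returns a point $x\in S$ with*

$$G(x)\le G^*+(1+2048k^3)\,\varepsilon.$$

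*In particular, $x$ is optimal when $\varepsilon=0$. Apart from solving the subproblems and evaluating $z$ at their solutions, the algorithm uses a number of real arithmetic operations bounded by a polynomial in $k$.*

*Proof.* The initial pair $(K,D)$ is valid. Suppose that an iteration begins with a valid pair. By (2.3), $P$ has nonempty interior. Lemma A.1(a) in the appendix gives

$$|a^\top(y-c)|\le2k\sqrt{a^\top Qa}\quad\text{for all }y\in P\text{ and }a\in\mathbb R^k.\tag{3.2}$$

*Step 1 preserves validity.* If $j$ enters $D$, then (3.2) gives $|y_j-c_j|\le2k\theta=\frac12$ on $P$. Since $\sigma_jc_j\ge0$, Definition 2.3(ii) holds for $j$. Enlarging $D$ only shrinks $\Lambda(D)$, so Definition 2.3(i) continues to hold.

*Condition (2.4) holds.* Let $j\in U$. Since $E(c,Q)\subseteq(1+\rho)C$, $Q_{jj}>\theta^2$, and $\rho\le\theta/2$, we have

$$|c_j|\le1+\rho-\sqrt{Q_{jj}}\le1-\theta/2.$$

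This proves (2.4) for $j\in B$. For $j\in H$, let $a$ be the vector from Lemma 2.2(a). If $y\in P$ and $y_B=c_B$, then (3.2) gives

$$|y_j-c_j|=|a^\top(y-c)|\le4k\delta=\theta/2,$$

so $|y_j|\le1$. Theorem 2.1 therefore applies, and the subproblem is feasible.

*The output has the stated accuracy.* If the algorithm stops, then $\zeta\le\varepsilon/(k\rho)$. By (2.5),

$$G(x)\le G^*+(1+2/\rho)\varepsilon=G^*+(1+2048k^3)\varepsilon.$$

*Step 3 preserves validity.* If the algorithm does not stop, then $\zeta>0$ and $\|g\|_\infty=1$. By (2.6), every $y\in\Lambda(D)$ satisfies

$$g^\top(y-c)\ge-\varepsilon/\zeta\ge-k\rho.$$

Adding a vector of $\rho C$ to $y$ changes the left side by at most $k\rho$. Thus (3.1) holds on $\Lambda(D)+\rho C$, and Definition 2.3(i) is preserved. Definition 2.3(ii) is preserved because $P$ shrinks. By induction, all the preceding statements hold at every iteration.

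*The number of subproblems.* By Lemma 2.2(b) and (2.2),

$$2k\rho=\frac\delta{16}\le\frac18\sqrt{g^\top Qg}.$$

Lemma A.1(b) now shows that each cut multiplies $V(P)$ by at most $0.95$. Initially $V(P)=(1+\rho)^k$, while (2.3) gives $V(P)\ge\rho^k$ throughout. The number of cuts is therefore at most

$$\frac{k\ln(1+1/\rho)}{\ln(20/19)}\le19.5\,k\ln(1025k^3).$$

The number of subproblems is one larger, and so is at most $20k\ln(1025k^3)\le60k\ln(11k)$.

*The remaining work.* Since $Q_{jj}\le(1+\rho)^2\le4$, Lemma 2.2 finds $B$ with polynomially many operations. For the ellipsoid we use the following result of Anstreicher (2002), which improves on Khachiyan and Todd (1993). Suppose that a polytope with $m$ inequalities contains a known ball and lies in the concentric ball that is $R$ times as large. Then a nearly maximal ellipsoid can be found in $O(m^{3.5}\ln(mR))$ operations.

Here $m=O(k\ln(11k))$, and the first polytope is a cube. For the later ones, (2.3) and (3.2) imply $\sqrt{a^\top Qa}\ge\rho/(2k)$ for all unit vectors $a$. Thus $E(c,Q)$ contains the ball of radius $\rho/(2k)$ about $c$. This ball satisfies (3.1), so it lies in the next polytope. That polytope lies within distance $4\sqrt k$ of $c$. Hence $R$ is bounded by a polynomial in $k$. □

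**Corollary 3.1.** *Under Assumption 2.1, an optimal solution of (1.1) can be found by solving exactly at most $60n\ln(11n)$ subproblems of Definition 2.1. If the subproblems are solved to accuracy $\varepsilon$, the same number yields a feasible solution within $(1+2048n^3)\varepsilon$ of optimal.*

*Proof.* Apply Theorem 3.1 with $k\le n$, and let $x^+$ and $x^-$ be the positive and negative parts of $x-\hat x$. If $k=0$, one subproblem suffices. □

**Remark 3.1.** Theorem 3.1 also covers convex costs that are differentiable except at finitely many breakpoints, such as those of Best and Hlouskova (2007). At each breakpoint $\xi$ of $\varphi_i$, subtract $w|s-\xi|$, where $w$ is half the jump in slope. This gives (2.1) with $k$ equal to the total number of breakpoints. The subproblems still have $n$ variables and differ from $S$ only in their bounds.

**Remark 3.2.** Best and Hlouskova (2005) assume twice differentiable data, and their subproblems inherit this property. Under the same assumption, our $h_i$ may lack a second derivative at $\hat x_i$. For exact subproblem solutions and $w_i>0$, this can be repaired. For each priced asset, replace $h_i$ by the function $\tilde h_i$ with $\tilde h_i(\hat x_i)=h_i(\hat x_i)$ and

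$$\tilde h_i'(s)=h_i'(s)-\rho w_i\tanh\frac{h_i'(s)-h_i'(\hat x_i)}{\rho w_i}.$$

The function $u-\tanh u$ is increasing and is $O(u^3)$ at zero. Hence $\tilde h_i$ is convex and twice differentiable. Also,

$$0\le h_i(s)-\tilde h_i(s)\le\rho w_i|s-\hat x_i|.$$

An exact solution of the modified subproblem is therefore a $(k\rho\zeta)$-solution of the original one. By Theorem 2.1(b), it is optimal for (2.1) if $\zeta=0$, and otherwise (3.1) holds on $\Lambda(D)+\rho C$. The proof of Theorem 3.1 then gives the same count and an exact optimum. So if every $w_i$ is positive, all subproblems can be taken twice differentiable.

## 4. Lower Bounds

We now show that the count in Corollary 3.1 is nearly optimal and that priced assets are needed to achieve it. In this section $S$ is a box, $\hat x=0$, and the transaction cost is $\sum_iw_i|x_i|$. A method knows these data but learns about $f$ only through queries.

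A *query* consists of a nonempty box $[\tilde d,\tilde e]\subseteq S$ and a vector $\pi\in\mathbb R^n$. The answer is the minimizer of $f(x)+\pi^\top x$ over that box, of least norm if there are several. It also reveals the germ of $f$ at that point, and hence the value, all derivatives, and the multipliers. A query is *one-sided* if its box lies in a closed orthant. Our subproblems are queries, and those of Best and Hlouskova (2005) are one-sided queries.

**Theorem 4.1.** *Consider deterministic methods that return an exact optimum for every infinitely differentiable $f$ that is convex on $S$.*

(a) *For every $n$, there are a box and positive costs for which every such method needs at least $n$ queries in the worst case.*

(b) *Let $n\ge4$ and $\ell=\lfloor\log_2n\rfloor-1$. There are a box and positive costs for which every such method that makes only one-sided queries needs more than*

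$$\Big\lfloor\frac n{2\ell}\Big\rfloor(2^\ell-1)=\Omega\Big(\frac{n^2}{\log n}\Big)$$

*queries in the worst case.*

The division into rounds in the proof of (b) is modeled on the bound of the same order that Schurr and Szabó (2004) proved for unique sink orientations. Here the answers must in addition come from a convex function.

*Proof.* (a) Let $S=[-7,7]^n$ and $w_i=\eta^i$, where $\eta>0$ will be small. For $\xi\in\{\pm1,\pm3,\pm5\}^n$, put $\alpha_i=\xi_i+\operatorname{sign}\xi_i$ and

$$U_t=\{x\mid|x_i-\xi_i|\le2^{-t}\text{ for }i\le t\}.$$

Let $\chi_0=1$. For $1\le t<n$, let $\chi_t$ be a smooth function of $x_1,\dots,x_t$, determined by $\xi_1,\dots,\xi_t$, that vanishes outside $U_t$ and equals 1 on a neighborhood of $U_{t+1}$. Define

$$f_t(x)=\frac12\sum_{i=1}^nw_ix_i^2-\sum_{i=1}^tw_i\alpha_i\chi_{i-1}(x)\,x_i.$$

Consider the $i$th term of the second sum. On $S$, entry $(l,m)$ of its Hessian is $O(w_i)$, with a constant depending only on $n$. The entry vanishes unless $l,m\le i$ and $(l,m)\ne(i,i)$. After division by $\sqrt{w_lw_m}$, it is therefore $O(\sqrt\eta)$. The same scaling turns the Hessian of the first sum into the identity. So we may fix $\eta$, depending only on $n$, such that every $f_t$ is strictly convex on $S$.

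On $U_t$ we have $\partial f_t/\partial x_i=w_i(x_i-\alpha_i)$ for $i\le t$. Consequently $\xi$ is the unique optimal portfolio for $f=f_n$. Near any point outside $U_t$, we have $f_n=f_t$.

An adversary chooses $\xi_t$ on receiving query $t$, for $t<n$. It requires that $\xi_t\pi_t\le0$ and that $\xi_t$ be at distance more than $\frac12$ from both $\tilde d_t$ and $\tilde e_t$. This is possible because at least three values have the right sign and each bound excludes at most one. The adversary then answers according to $f_t$.

Suppose the answer $x$ lay in $U_t$. Then $x_t$ would not be at a bound, so stationarity would give $x_t=\alpha_t-\pi_t/w_t$. This value is at distance at least 1 from $\xi_t$, a contradiction. Hence $x\notin U_t$, and by convexity the answer is also correct for $f_n$, whatever $\xi_{t+1},\dots,\xi_n$ may be. After $n-1$ queries, the optimal holding $\xi_n$ is still undetermined.

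(b) Let $S=[-1,1]^n$, $R=\lfloor n/(2\ell)\rfloor$, and $T=R(2^\ell-1)$. Divide the first $T$ queries into $R$ rounds of equal length. We first associate a vector $g_t$ with each query $t$.

Each round will mark $\ell$ assets, so at least $n/2\ge2^\ell$ assets are always unmarked. At the start of a round, place distinct unmarked assets at the internal nodes of a complete binary tree of depth $\ell$. Label the two edges below each node $+1$ and $-1$.

Let $\sigma\in\{-1,1\}^n$ be the sign vector of an orthant containing query $t$. Following $\sigma$ from the root leads through assets $i_1,\dots,i_\ell$ to a leaf. Let $g_t$ have the entry $2^s\sigma_{i_s}$ in position $i_s$, for $s=1,\dots,\ell$, and zeros elsewhere. Then $\|g_t\|_1\le n$, and $g_t^\top x\ge0$ on the box of query $t$.

At the end of round $r$, some leaf has not been reached. Let $u^r$ carry the edge labels of the path to that leaf, with zeros off the path, and mark the $\ell$ assets on the path. If query $t$ belongs to round $r$ and leaves this path at its $s$th node, then

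$$g_t^\top u^r=(2+\dots+2^{s-1})-2^s=-2.$$

If query $t$ belongs to a later round, then $g_t^\top u^r=0$.

Put $\lambda=1/(2n)$, $\mu=\lambda^R/2$, and $u=\sum_r\lambda^ru^r$. The vectors $u^r$ have disjoint supports. So for query $t$ in round $r$,

$$g_t^\top u\le-2\lambda^r+n\lambda^{r+1}\le-2\mu.\tag{4.1}$$

For $v\in\{u,2u\}$, both of which are interior to $S$, define

$$\bar f_v(x)=\max\big\{\eta(g_1^\top x+\mu),\ \dots,\ \eta^T(g_T^\top x+\mu),\ \eta^{T+1}\|x-v\|^2\big\}.$$

Let $f_v$ be the convolution of $\bar f_v$ with a smooth, even probability density supported in the ball of radius $\tau=\mu/(4n)$. Then $f_v$ is smooth and convex.

Within distance $2\tau$ of the box of query $t$, the $t$th term of the maximum is at least $\eta^t\mu/2$. If $\eta>0$ is small enough, depending only on $n$, this exceeds all later terms. Near that box, $f_v$ is therefore determined by $g_1,\dots,g_t$. So the adversary can answer each query when it is made, and all $T$ answers are correct for both $f_u$ and $f_{2u}$.

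By (4.1), the first $T$ terms are negative within distance $2\tau$ of $v$. Within distance $\tau$ of $v$, the function $f_v$ thus equals $\eta^{T+1}\|x-v\|^2$ plus a constant. Take all $w_i=\eta^{T+1}\tau/\sqrt n$. The minimizer of $\eta^{T+1}\|x-v\|^2+\sum_iw_i|x_i|$ is then within $\tau/2$ of $v$. By convexity, it is the unique optimal portfolio for $f_v$. Since $\|u\|\ge\lambda>\tau$, the optimal portfolios for $f_u$ and $f_{2u}$ differ. Hence $T$ queries do not suffice. □

## 5. Conclusion

Allowing some assets to trade in both directions at a linear price reduces the portfolio problem with convex separable transaction costs to $O(n\log n)$ subproblems of dimension $n$. This replaces a finiteness theorem that required nondegeneracy by a bound that holds for all data. The same count holds for inexact subproblem solutions, with the error multiplied by $O(n^3)$.

The result is a worst-case bound on the number of subproblems. We have not tuned the constants or run computational tests. Unlike the method of Best and Hlouskova (2005), the algorithm need not decrease the objective at every iteration. Two questions remain open: whether the factor $\log n$ can be removed, and whether some polynomial bound can be achieved with one-sided subproblems alone.

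## Appendix

The following lemma is a version, for shallow cuts and with unoptimized constants, of the estimates behind the method of inscribed ellipsoids (Tarasov et al. 1988, Khachiyan and Todd 1993). We include a proof for completeness. It uses John's (1948) theorem: a convex body in $\mathbb R^k$ lies in the image of its maximum volume inscribed ellipsoid under dilation by $k$ about the center of that ellipsoid.

**Lemma A.1.** *Let $P\subseteq\mathbb R^k$ be compact and convex with nonempty interior, and let $E(c,Q)$ be nearly maximal in $P$.*

(a) *$P\subseteq E(c,4k^2Q)$.*

(b) *For $g\ne0$, the set $P_1=\{y\in P\mid g^\top(y-c)\ge-\frac18\sqrt{g^\top Qg}\}$ satisfies $V(P_1)\le0.95\,V(P)$.*

*Proof.* Both claims are affinely invariant, so we may assume that $E(c,Q)$ is the unit ball $\mathbb B$. Then $V:=V(P)\le100/99$. Let $a+M\mathbb B$ be any ellipsoid in $P$, with $M$ symmetric positive definite. We first show that

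$$V^2\ge\det M\cdot\Big(1+\frac{a^\top M^{-1}a}4\Big),\qquad V^2\ge\det M\cdot\frac{(1+\mu)^2}{4\mu}\tag{A.1}$$

for every eigenvalue $\mu$ of $M$.

If $u^\top y\le\beta$ holds on $P$, then $\beta\ge\|u\|$ and $\beta-u^\top a\ge\|Mu\|$. Multiplying these inequalities gives

$$\big(\beta-\tfrac12u^\top a\big)^2\ge u^\top Mu+\tfrac14(u^\top a)^2,$$

and adding them gives $\beta-\frac12u^\top a\ge0$. Thus $E(\frac12a,\,M+\frac14aa^\top)$ lies in every halfspace containing $P$, and hence in $P$. This proves the first inequality in (A.1).

By convexity, $P$ also contains $\frac12a+\frac12(I+M)\mathbb B$. If $\mu_1,\dots,\mu_k$ are the eigenvalues of $M$, it follows that

$$V^2\ge\det M\cdot\prod_{i=1}^k\frac{(1+\mu_i)^2}{4\mu_i}.$$

Every factor in the product is at least 1, which proves the second inequality.

(a) Let $a+M\mathbb B$ have maximum volume, so that $\det M=V$. By (A.1), every eigenvalue satisfies $(1+\mu)^2/(4\mu)\le100/99$, and hence $\mu<5/4$. Also $a^\top M^{-1}a\le4/99$, so $\|a\|^2\le5/99<1/16$. John's theorem gives

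$$P\subseteq a+kM\mathbb B\subseteq\big(\tfrac14+\tfrac54k\big)\mathbb B\subseteq2k\mathbb B.$$

(b) Normalize so that $\|g\|=1$. Let $a+M\mathbb B\subseteq P_1$, and put $m=g^\top Mg$. Then $g^\top a\ge\|Mg\|-\frac18\ge m-\frac18$.

If $m\le\frac12$, then $M$ has an eigenvalue at most $\frac12$, and the second inequality in (A.1) gives $V^2\ge\frac98\det M$. If $m>\frac12$, the Cauchy–Schwarz inequality gives

$$a^\top M^{-1}a\ge\frac{(g^\top a)^2}{m}\ge\frac{(m-1/8)^2}m\ge\frac9{32},$$

and the first inequality in (A.1) gives $V^2\ge\frac{137}{128}\det M$. In both cases,

$$\det M\le\frac{128}{137}\cdot\frac{100}{99}\,V<0.95\,V.\qquad□$$
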